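# Gain Margins of Hybrid-Gain Control with Prescribed Transient Performance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how accurately the input gain must be known for the second-order hybrid-gain controller of Shivam, Kumari and Fontes to keep its global funnel guarantee. The input is unsaturated, and the drift grows at most linearly in the velocity. We show that the global gain margin is zero. An arbitrarily small analytic, time-invariant gain error makes every solution of sufficiently large transformed norm cross the funnel infinitely often in finite time. For switching gains augmented by linear, quadratic and barrier terms, we find the exact condition on the last two coefficients under which the global guarantee can be restored for a given gain interval. For the original law, the margin at a state of transformed norm $M$ is $(m_*+o(1))/M$ as $M\to\infty$, where $m_*$ is an explicit functional of the funnel. Finally, gain errors that do not depend on the velocity cannot cause finite escape if they are log-Hölder continuous with exponent $1/2$, and this exponent is sharp.

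## I. Introduction

Prescribed-performance control confines a tracking error to a shrinking funnel. Shivam, Kumari and Fontes [1] do this for second-order systems with an inverse error-function transformation and a bounded hybrid switching gain. Their controller is attractive because it is global: it constrains only the position and accepts every initial velocity without retuning. Its analysis allows matched disturbances, but it cancels an unbounded barrier term using the exact input gain. Barrier Lyapunov backstepping [2] makes a similar cancellation. It is therefore natural to ask how much gain error the controller tolerates.

Other designs handle uncertain gains by other means. Approximation-free and funnel controllers [3], [4] impose further funnels on auxiliary errors, and [5] treats degraded actuators with a position bound and a velocity bound. Classical sliding-mode design dominates the uncertain part of the input [6]. Gain margins have recently been obtained for inverse optimal safety filters [7] and for safety filters on linear plants [8]. These results do not determine the margin of the law in [1], or the least damping that a position barrier needs.

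The mechanism studied here is parametric pumping, which is known from oscillator theory. A continuous positive coefficient can make a cubic oscillator blow up [9], and switched coefficients can produce oscillatory escape [10]. Sharp Hölder thresholds for blow-up with polynomial potentials appear in [11], and nearly sharp linear damping conditions for Duffing-like equations appear in [12]. In our problem the potential well has finite, time-varying width and singular walls, and the thresholds take a different form.

The contributions, all for unsaturated inputs and under Assumptions 1–2 below, are as follows.

1. We prove that the law of [1] has zero global gain margin. For an augmented hybrid gain, we give a necessary and sufficient condition for a globally robust tuning to exist, including the critical case (Theorem 1).
2. We find the leading term, with its exact constant, of the gain margin of the original law at large initial states (Theorem 2).
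3. We find the critical log-Hölder exponent for finite escape of the original law under velocity-independent gain errors (Theorem 3).

Section II formulates the problem. Section III contains the results and proofs. Section IV evaluates them on the example of [1], and Section V concludes.

## II. Problem Formulation

Consider the scalar system
$$
\ddot x=f(x,\dot x,t)+\theta\,g(x,\dot x,t)\,u+d(t). \tag{1}
$$
The controller knows $f$ and $g$, but not $\theta$ or $d$. The case $\theta\equiv1$ is treated in [1]. The funnel is $|x|<\rho(t)$, where
$$
\rho(t)=(\rho_0-\rho_\infty)e^{-\lambda t}+\rho_\infty,\qquad \rho_0>\rho_\infty>0,\quad\lambda>0. \tag{2}
$$

**Assumption 1.** The functions $f$ and $g$ are continuous, $g$ does not vanish, and $|f|\le F_0+F_1|\dot x|$ for $|x|\le\rho_0$. The disturbance is measurable and $|d|\le D$.

**Assumption 2.** The initial position satisfies $|x(0)|<\rho_0$. The factor $\theta$ is a measurable function of $t$ or a continuous function of $(x,\dot x,t)$. Inside the funnel, $0<\theta_-\le\theta\le\theta_+$.

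*Control problem:* Determine (i) which switching gains preserve the funnel from every initial state for all admissible $\theta$ and $d$, (ii) the gain error that the original law tolerates from a given state, and (iii) the regularity of $\theta$ that excludes finite escape.

## III. Gain-Margin Analysis and Controller Redesign

### A. Error transformation and augmented hybrid gain

Following [1], fix $k>0$ and put
$$
y=\frac x\rho,\quad \xi=\operatorname{erf}^{-1}(y),\quad \chi=\frac{\sqrt\pi e^{\xi^2}}{2\rho},\quad A=\frac{\dot\rho}{\rho},\quad v=(A-k)x,\quad z=\dot x-v .
$$
We study the control law
$$
u=\frac{-f+\dot v-\chi\xi-kz-\Gamma\operatorname{sgn}(z)}{g},\qquad
\Gamma=G(|z|)+\ell|z|+\kappa\frac{z^2}{\rho}+\mu\chi|\xi| . \tag{3}
$$
Here $\ell,\kappa\ge0$ and $0\le\mu<1$. The function $G$ is continuous and bounded, with $\underline G:=\inf G>D$. This covers the hybrid gain of [1]. We call (3) with $\ell=\kappa=\mu=0$ the *original law*.

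The closed loop is
$$
\begin{aligned}
\dot\xi&=\chi(z-kx),\qquad \dot y=z/\rho-ky,\\
\dot z&=-\theta\big(\chi\xi+kz+\Gamma\operatorname{sgn}(z)\big)+(\theta-1)h+d,
\end{aligned} \tag{4}
$$
where $h=\dot v-f$. Since $|A|\le\lambda$ and $0\le\dot A\le\lambda^2/4$, we have $|h|\le H_0+H_1|z|$ with
$$
H_1=F_1+\lambda+k,\qquad H_0=F_0+\lambda^2\rho_0/4+H_1(\lambda+k)\rho_0 .
$$

Solutions are maximal Filippov solutions, so $\operatorname{sgn}(z)$ takes a value in $[-1,1]$ when $z=0$. Differential relations hold almost everywhere. Write
$$
R=\sqrt{\xi^2+z^2},\qquad M=R(0).
$$
The norm $M$ is large when the initial speed is large or the initial position is near the boundary. A solution *escapes* if its interval of existence $[0,T)$ is bounded. In that case $R(t)\to\infty$ as $t\to T$. A solution that does not escape stays strictly inside the funnel for all time.

The letters $c,C$ denote positive constants that may change from line to line. They never depend on the initial state or on the particular disturbance. Let
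$$
Q=\chi\xi x=\tfrac{\sqrt\pi}{2}\,\xi e^{\xi^2}\operatorname{erf}(\xi).
$$
We use only the following properties of the transformation, besides its symmetry:
$$
Q\ge\xi^2,\qquad (1-|y|)\chi|\xi|\le\frac1{2\rho},\qquad
ce^{\xi^2/2}\le\chi\le Ce^{\xi^2},\qquad \chi(1+|\xi|)\le C(1+Q). \tag{5}
$$
The first is proved in [1]. The second is the Gaussian tail bound $\operatorname{erfc}(r)\le e^{-r^2}/(r\sqrt\pi)$. The last two are immediate, and they imply that $Q$ grows faster than every power of $|\xi|$.

The main tool is an energy whose kinetic weight depends on progress across the funnel.

**Lemma 1.** *Let $p\in C^1([-1,1])$ be positive, and put $s=y\operatorname{sgn}(z)$ and $W=\frac12\xi^2+\frac12p(s)z^2$. Along (4),*
$$
\begin{aligned}
\dot W={}&B\chi|\xi z|+\Big(\frac{p'}2-\theta\kappa p\Big)\frac{|z|^3}{\rho}-kQ-\Big(\theta(k+\ell)p+\frac k2sp'\Big)z^2\\
&-p\,\theta G|z|+pz\big[(\theta-1)h+d\big],
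\end{aligned}\tag{6}
$$
*where $B=\operatorname{sgn}(s)(1-\theta p)-\mu\theta p$. Moreover,*
$$
\frac{d}{dt}(xz)=z^2-\theta\tilde\mu Q+e,\qquad |\tilde\mu-1|\le\mu,\quad |e|\le C(1+|z|)+\theta_+\kappa z^2. \tag{7}
$$

*Proof.* The function $p(y\operatorname{sgn}z)z^2$ is $C^1$ in $(y,z)$, and its gradient vanishes at $z=0$. Hence
$$
\dot W=\chi\xi z-kQ+\tfrac12p'\big(|z|^3/\rho-ksz^2\big)+pz\dot z .
$$
Substituting (4) and using $\xi z=\operatorname{sgn}(s)|\xi z|$ gives (6). For (7), expand $z\big(z+(A-k)x\big)+x\dot z$ and use $|x|\chi|\xi|=Q$. ∎

The next lemma describes the only way in which the guarantee can fail.

**Lemma 2.** *If a solution escapes at time $T$, then $\limsup_{t\to T}y=1$ and $\liminf_{t\to T}y=-1$. In particular, it crosses the funnel infinitely often and $\dot x$ is unbounded.*

*Proof.* Suppose that $\inf_{[0,T)}y>-1$. Put $\tilde\theta=\theta_-$ for $z\ge0$ and $\tilde\theta=\theta_+$ for $z<0$. The $C^1$ function $E=\frac12\xi^2+z^2/(2\tilde\theta)$ satisfies
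$$
\dot E\le\chi\xi\,z(1-\theta/\tilde\theta)+C(1+z^2).
$$
We have $z(1-\theta/\tilde\theta)\le0$, so the first term is nonpositive when $\xi\ge0$. When $\xi<0$, the factor $\chi\xi$ is bounded along this solution. Thus $\dot E$ is at most a constant times $1+E$, which excludes escape. The other boundary is symmetric. ∎

### B. Exact condition for global robustness

Define
$$
a_+=\theta_+(1-\mu),\qquad a_-=\theta_-(1+\mu),\qquad \beta=\tfrac12\ln(a_+/a_-),
$$
and let $\beta^+=\max\{\beta,0\}$ and $\bar\eta=\max|\theta_\pm-1|$.

**Theorem 1.** *Let Assumptions 1–2 hold. The gains $\ell$ and $G$ in (3) can be chosen so that no solution escapes, for any admissible $\theta$ and $d$, if and only if*
$$
4\theta_-\kappa\ \ge\ \ln\frac{\theta_+(1-\mu)}{\theta_-(1+\mu)} . \tag{8}
$$
*More precisely:*

*(i) Suppose that (8) holds and*
$$
\theta_-(k+\ell)\ge k\Big(1+\frac{|\beta|}2\Big)+\bar\eta H_1,\qquad
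\theta_-\underline G\ge D+\bar\eta H_0+\frac{a_+\beta^+}{2\rho_\infty}. \tag{9}
$$
*Then every solution is global and satisfies*
$$
R(t)\le\sqrt\Lambda\,Me^{-kt},\qquad \Lambda=\frac{\max\{1,a_+,a_-\}}{\min\{1,a_+,a_-\}} .
$$

*(ii) Suppose that (8) fails, and fix any $k$, $\ell$ and $G$. There is an integer $n\ge0$, with $n=0$ if $\kappa=0$, such that for*
$$
\theta=\theta_-+\frac{\theta_+-\theta_-}{2}\Big(\frac x{\rho_0}\Big)^{2n}\big(1-\tanh(x\dot x)\big) \tag{10}
$$
*every solution with sufficiently large $M$ escapes at a time $T\le C/M$, for every admissible $d$.*

*Proof.* (i) In Lemma 1 take
$$
p(s)=e^{\beta s}/\sqrt{a_+a_-}, \tag{11}
$$
so that $p(1)=1/a_-$ and $p(-1)=1/a_+$. Then
$$
\frac Bp\le\frac1{p(s)}-\frac1{p(1)}\quad(s>0),\qquad
\frac Bp\le\frac1{p(-1)}-\frac1{p(s)}\quad(s<0).
$$
If $\beta\le0$, both bounds are nonpositive. If $\beta>0$, then $|(1/p)'|\le a_+\beta$. In either case $B\le p\,a_+\beta^+(1-|y|)$ whenever $\xi z\ne0$. The tail bound in (5) now gives
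$$
B\chi|\xi z|\le p\,\frac{a_+\beta^+}{2\rho_\infty}\,|z| . \tag{12}
$$
Thus the uncancelled barrier term is no worse than a bounded matched disturbance.

Condition (8) reads $\theta_-\kappa\ge\beta/2$, so the cubic term in (6) is nonpositive. By (9) and (12), the terms of order $|z|$ have a nonpositive sum, and those of order $z^2$ sum to at most $-kpz^2$. Therefore
$$
\dot W\le-kQ-kpz^2\le-2kW .
$$
Since $p$ lies between $1/a_+$ and $1/a_-$, the bound on $R$ follows.

(ii) Let $\Delta=\theta_+-\theta_-$. Since (8) fails, we can choose $n$ and $\epsilon>0$ so that $q(s)=\epsilon+2\kappa(\theta_-+\Delta s^{2n})$ satisfies
$$
\int_{-1}^1q\,ds=2\epsilon+4\kappa\theta_-+\frac{4\kappa\Delta}{2n+1}<\ln\frac{a_+}{a_-}.
$$
If $\kappa=0$, take $n=0$. The equation $p'=qp$ then has a positive solution with
$$
a_+p(-1)>1>a_-p(1). \tag{13}
$$
Because $|x|/\rho_0\le|y|$, the factor (10) satisfies $\theta\le\theta_-+\Delta y^{2n}$. Hence the cubic term in (6) is at least $c|z|^3$.

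Next, note that
$$
x\dot x=\rho s|z|+(A-k)x^2. \tag{14}
$$
Let $t\to0$ and $|\xi|,|z|\to\infty$. If $s>0$, then $\theta\to\theta_-$ and $B\to1-a_-p(1)$. If $s<0$, then $\theta\to\theta_+$ and $B\to a_+p(-1)-1$. Both limits are positive by (13). So there are $t_1,L>0$ such that $B\ge0$ whenever $t\le t_1$ and $|\xi|,|z|\ge L$.

If $|\xi|<L$ or $|z|<L$, then (5) gives $\chi|\xi z|\le C(1+|z|+Q)$. Since $B$ is bounded, for $t\le t_1$ we obtain
$$
\dot W\ge c|z|^3-C_1Q-C(1+z^2).
$$
Put $V=W-Nxz$, where $N\theta_-(1-\mu)=C_1+1$. By (7),
$$
\dot V\ge c|z|^3+Q-C(1+z^2)\ge cR^3-C .
$$
As $|xz|\le\rho_0R$, the function $V$ is comparable to $R^2$ for large $R$. Hence $\dot V\ge cV^{3/2}$ whenever $t\le t_1$ and $V$ exceeds a fixed level. For large $M$, the quantity $V^{-1/2}$ starts below $C/M$ and decreases at a rate of at least $c/2$. The solution therefore escapes by a time $C/M<t_1$. ∎

**Corollary 1.** *For the original law with any tuning, and for every $\eta\in(0,1)$, the factor $\theta=1-\eta\tanh(x\dot x)$ makes every solution with sufficiently large $M$ escape.*

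*Proof.* Apply Theorem 1(ii) with $\theta_\pm=1\pm\eta$ and $\kappa=\mu=0$. ∎

This does not contradict [1], where the input gain is known. The perturbed plant belongs to the class considered there, and only the controller's model of it is inexact.

**Remark 1.** Condition (8) has a simple heuristic reading. In the worst case the barrier brakes with strength $a_-$ and rebounds with strength $a_+$, so a fast reflection multiplies the speed by $e^\beta$. A crossing of the funnel multiplies it by $e^{-2\theta_-\kappa}$. Linear and bounded damping only subtract a bounded amount per crossing.

At $\kappa=0$, condition (8) becomes $\mu\ge(\theta_+-\theta_-)/(\theta_++\theta_-)$, a domination condition of the classical kind [6]. Theorem 1 shows that it is necessary there, and gives the whole trade-off between $\mu$ and $\kappa$. The weight (11) is a two-sided version of the classical integrating factor for quadratic drag.

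**Remark 2.** Part (ii) remains true for unbounded $G$ with $G(r)=o(r^2)$. Such a gain contributes $o(|z|^3)$ to (6) and $O(1+z^2)$ to (7). The inner branch of the hybrid gain in [1] has top exponent $\alpha=1.5$ in the simulations. Extending it to all $r$ would therefore not restore a positive global margin.

**Remark 3.** The map $\xi=\operatorname{sgn}(y)\sqrt{-\ln(1-y^2)}$, with $\chi=\xi'(y)/\rho$, also satisfies (5). Here $Q=e^{\xi^2}-1$ and $(1-|y|)\chi|\xi|=|y|/(\rho(1+|y|))$. Hence Theorems 1–3 also hold when (3) is built on the logarithmic barrier of [2].

### C. Gain margin of the original law

For a given initial state, let $\eta^*$ be the supremum of those $\eta\in[0,1)$ for which all solutions are global and converge to zero whenever $|\theta-1|\le\eta$ and $|d|\le D$. Define
$$
I_\nu(t)=\int_0^t\frac{e^{-\nu t'}}{\rho(t')}\,dt',\qquad m_*=\frac{2}{I_{2k}(\infty)} . \tag{15}
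$$

**Theorem 2.** *Under Assumptions 1–2, the original law satisfies*
$$
\eta^*=\frac{m_*+o(1)}{M}\qquad(M\to\infty),
$$
*uniformly over initial states of norm $M$. More precisely, fix $m>0$ and put $\eta=m/M$.*

*(i) If $m<m_*$ and $M$ is sufficiently large, then every solution with $|\theta-1|\le\eta$ is global and $R\to0$ exponentially.*

*(ii) If $m>m_*$ and $M$ is sufficiently large, then every solution with $\theta=1-\eta\tanh(x\dot x)$ escapes. As $M\to\infty$, the escape time tends to the root $T_m$ of $I_{2k}(T_m)=2/m$.*

*Proof.* Take $\theta_\pm=1\pm\eta$ with $\eta\le1/2$. All constants below are independent of $\eta$. Let $\delta\in(0,\min\{1,k\}/4)$.

*Step 1: upper estimate.* Use the weight (11), for which $p=1+O(\eta)$ and $p'=\eta+O(\eta^2)$. Put $V_+=W-(k-\delta)xz$. From (6), (7) and (12),
$$
\dot V_+\le\frac{(1+C\eta)\eta}{2\rho}|z|^3-(\delta-C\eta)Q-(2k-\delta-C\eta)z^2+C(1+|z|).
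$$
We have $\frac\delta2Q\ge2k\xi^2-C_\delta$. Thus, for $\eta$ small in terms of $\delta$,
$$
\dot V_+\le\frac{(1+\delta)\eta}{2\rho}R^3-(2k-2\delta)R^2+C_\delta . \tag{16}
$$

*Step 2: lower estimate.* Let $\theta=1-\eta\tanh(x\dot x)$. Use the weight $p=1+(1-\delta)\eta s$, and put $V_-=W-(k+\delta)xz$ with this weight. Then
$$
B=\eta\big[\operatorname{sgn}(s)\tanh(x\dot x)-(1-\delta)|s|\big]+O(\eta^2).
$$
By (14) and $\rho\ge\rho_\infty$, there is $L_\delta$ such that the bracket is at least $\delta/2$ for $|\xi|,|z|\ge L_\delta$ and all $t$. So $B\ge0$ in that region when $\eta$ is small. Elsewhere, $B\chi|\xi z|\ge-C_\delta\eta(1+|z|+Q)$. Hence
$$
\dot V_-\ge\frac{(1-\delta)\eta}{2\rho}|z|^3+(\delta-C_\delta\eta)Q-(2k+\delta+C\eta)z^2-C_\delta(1+|z|).
$$
Now use $|z|^3\ge(1-\delta)R^3-C_\delta|\xi|^3$, and absorb the $|\xi|^3$ term into $\frac\delta2Q+C_\delta$. For small $\eta$ this gives
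$$
\dot V_-\ge\frac{(1-2\delta)\eta}{2\rho}R^3-(2k+2\delta)R^2-C_\delta . \tag{17}
$$

*Step 3: Riccati comparison.* Put $S_\pm=\sqrt{2V_\pm}$ for large $R$. Then $S_\pm=R\,(1+O(\eta)+O(1/R))$. Given a small $\epsilon>0$, choose $\delta$ small and then $L$ large. For $R\ge L$ and all sufficiently small $\eta$, we have $|S_\pm/R-1|\le\epsilon$. With $\nu_\pm=2k\mp\epsilon$, (16) and (17) give
$$
\dot S_+\le\frac{(1+\epsilon)\eta}{2\rho}S_+^2-\nu_+S_+,\qquad
\dot S_-\ge\frac{(1-\epsilon)\eta}{2\rho}S_-^2-\nu_-S_- . \tag{18}
$$
Integrate the derivative of $e^{-\nu_\pm t}/S_\pm$. As long as $R\ge L$,
$$
\frac{Me^{-\nu_+t}}{S_+(t)}\ge\frac1{1+\epsilon}-\frac{(1+\epsilon)m}{2}I_{\nu_+}(t), \tag{19}
$$
$$
\frac{Me^{-\nu_-t}}{S_-(t)}\le\frac1{1-\epsilon}-\frac{(1-\epsilon)m}{2}I_{\nu_-}(t). \tag{20}
$$
Inequality (19) holds for every admissible $\theta$, and (20) holds for the factor of Step 2.

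*Step 4: proof of (i).* Choose $\epsilon$ so that the right side of (19) is positive at $t=\infty$. Then $S_+\le CMe^{-\nu_+t}$ while $R\ge L$. The solution therefore reaches $R=L$ in finite time without escaping.

On $\{R\le3L\}$, with the weight (11), formulas (6) and (12) give
$$
\dot W\le-2kW-p|z|(\underline G-D-C_L\eta).
$$
For large $M$, the last bracket is positive and $1/2\le p\le2$. The set $\{W\le L^2\}$ then contains $\{R\le L\}$ and lies in $\{R\le2L\}$. It is therefore invariant, and $W$ decays exponentially in it.

*Step 5: proof of (ii).* Fix $0<T'<T_m<T''$. Choose $\epsilon$ so that the right side of (19) is positive at $T'$ and that of (20) is negative at $T''$. By (18), $\dot S_-\ge-\nu_-S_-$. So for large $M$ we have $R>L$ up to time $T''$, as long as the solution exists. Now (19) excludes escape up to time $T'$, while (20) excludes existence at time $T''$. ∎

**Remark 4.** Definition (15) gives $4k\rho_\infty<m_*<4k\rho_0$. Narrowing the funnel lowers the asymptotic margin. The constant does not depend on $f$, on $D$, or on any parameter of the hybrid gain. Multiplying $G$ by a fixed factor, however large, does not improve the leading term.

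### D. Velocity-independent gain errors

The factor in Corollary 1 is smooth, but it depends on the velocity. Without that dependence, very little regularity excludes escape. Call $\theta(x,t)$ *log-Hölder with exponent $\sigma$* if, for some $K$,
$$
|\theta(X)-\theta(X')|\le K\,\big|\ln|X-X'|\big|^{-\sigma}\qquad\text{for }0<|X-X'|\le\tfrac12,
$$
where $X=(x,t)$. Every Hölder continuous function has this property for every $\sigma>0$.

**Theorem 3.** *Consider the original law under Assumptions 1–2.*

*(i) If $\theta(x,t)$ is log-Hölder with exponent $1/2$, then no solution escapes, whatever the interval $[\theta_-,\theta_+]$.*

*(ii) Let $0<\sigma<1/2$ and $0<\eta<1$. For every initial state with sufficiently large $M$ and every admissible $d$, there is a factor $\theta(t)$, log-Hölder with exponent $\sigma$ and satisfying $|\theta-1|\le\eta$, for which a solution from that state escapes.*

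*Proof.* For $R\ge1$ write $\xi=R\sin\phi$ and $z=R\cos\phi$. For the original law, (4) gives
$$
\dot\xi=\chi z+O(\chi),\qquad \dot z=-\theta\chi\xi+O(1+|z|). \tag{21}
$$

(i) We average the coefficient over a state-dependent window, adapting the approximate energies of [13]. The function $\vartheta(t,r)=\theta(\rho(t)\operatorname{erf}r,t)$ is log-Hölder in $t$ with exponent $1/2$, uniformly in $r$. Put
$$
\tau_r=e^{-1-r^2/2},\qquad
\bar\vartheta(t,r)=\frac1{\tau_r}\int_t^{t+\tau_r}\vartheta(t',r)\,dt',\qquad
P(t,\xi)=\int_0^\xi\bar\vartheta(t,r)\,r\,dr .
$$
Then $P$ is $C^1$ and $\theta_-\xi^2\le2P\le\theta_+\xi^2$. Since $|\partial_t\bar\vartheta|\le\theta_+/\tau_r$, we have $|\partial_tP|\le Ce^{\xi^2/2}\le C\chi$. The regularity assumption gives
$$
|r|\,|\bar\vartheta-\vartheta|\le C|r|\,(1+r^2/2)^{-1/2}\le K_1
$$
for some constant $K_1$. Hence $E=P+z^2/2$ satisfies
$$
\dot E\le K_1\chi|z|+C(1+z^2+Q).
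$$

To remove the first term, let $\psi=\xi z/R$. Its partial derivatives in $\xi$ and $z$ are $\cos^3\phi$ and $\sin^3\phi$. Also,
$$
|z|(1-|\cos\phi|^3)\le3|z||\sin\phi|\le3|\xi| .
$$
Thus (5) and (21) yield $\dot\psi\ge\chi|z|-C(1+|z|+Q)$.

Put $V=E-K_1\psi+Nxz$. By (7), a sufficiently large $N$ absorbs all the $Q$ terms, so $\dot V\le C(1+z^2)$. For large $R$, the function $V$ is comparable to $R^2$, and therefore $\dot V\le CV$. This is incompatible with $R\to\infty$ in finite time.

(ii) First consider the state-dependent factor
$$
\theta=1-\eta\,\frac{\xi z}{\max\{1,R\}^{2+2\sigma}}, \tag{22}
$$
and put $\omega=2-2\sigma\in(1,2)$. For $R\ge1$, (21) gives
$$
R\dot R=\eta\chi R^{\omega}\sin^2\phi\cos^2\phi+O(\chi R+z^2),\qquad
\dot\phi=\chi\big(1+O(R^{-2\sigma})\big).
$$
Define
$$
V=\tfrac12R^2+\eta R^\omega J,\qquad J=\tfrac1{32}\sin4\phi+\tfrac1{16}\,y\cos\phi .
$$
Then $\dot V=(1+O(R^{-2\sigma}))R\dot R+\eta R^\omega\dot J$, where
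$$
\dot J=\big(\tfrac18\cos4\phi-\tfrac1{16}y\sin\phi\big)\dot\phi+\tfrac1{16}\dot y\cos\phi .
$$
We have $\sin^2\phi\cos^2\phi+\frac18\cos4\phi=\frac18$ and $R\dot y\cos\phi\ge z^2/(2\rho_0)-C$. Consequently,
$$
\dot V\ge\frac\eta{16}\chi R^\omega+\frac{\eta}{32\rho_0}R^{\omega-1}z^2-C\big(\chi R^{\omega-2\sigma}+\chi R+z^2\big).
$$
Since $\omega>1$ and $\chi R\ge c\xi^2$, for large $R$ this implies
$$
\dot V\ge cR^{\omega+1}\ge cV^{(\omega+1)/2}.
$$
The last exponent exceeds one. For large $M$, the solution therefore stays in $R\ge1$ and escapes at some time $T$.

Record (22) along one such solution as a function $\theta(t)$, and set $\theta(t)=1$ for $t\ge T$. The same trajectory solves the closed loop with this factor. On $[0,T)$,
$$
|\theta-1|\le\eta R^{-2\sigma},\qquad |\dot\theta|\le C\chi\le Ce^{R^2}.
$$
In particular, $\theta$ is continuous at $T$.

It remains to bound the modulus of continuity. Take an interval of length $\tau\le1/2$ and put $L^2=\frac12|\ln\tau|$. On the closed set $Z=\{t<T:R\ge L\}\cup[T,\infty)$ we have $|\theta-1|\le L^{-2\sigma}$. Off $Z$ we have $|\dot\theta|\le C\tau^{-1/2}$. Split the interval at its first and last points in $Z$, if there are any. The values of $\theta$ at its endpoints then differ by at most
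$$
C\tau^{1/2}+2L^{-2\sigma}\le K|\ln\tau|^{-\sigma}.\qquad ∎
$$

## IV. Numerical Illustration

The numbers below are evaluations of the formulas above, not simulation results. The second-order example of [1] has
$$
f=-0.6\dot x-4x,\quad g=1,\quad D=0.25,\quad k=1,\quad(\rho_0,\rho_\infty,\lambda)=(2.5,\,0.35,\,1.4).
$$
Its hybrid gain has infimum $0.9$. These data give $H_1=3$ and $H_0=29.225$.

For the original law, the substitution $r=e^{-\lambda t}$ and Pfaff's transformation give
$$
I_{2k}(\infty)=\frac{1}{2k\rho_0}\,{}_2F_1\Big(1,1;1+\frac{2k}\lambda;1-\frac{\rho_\infty}{\rho_0}\Big)\approx0.373 .
$$
Its gain margin is therefore asymptotic to $m_*/M$ with $m_*\approx5.36$.

Table I lists gains that satisfy (8) and (9) for $\theta\in[1-\eta,1+\eta]$ and $\mu=0$, rounded upward. The threshold for $\kappa$ is necessary and sufficient. The values of $\ell$ and $\underline G$ are only sufficient.

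**Table I. Gains giving global funnel invariance and decay rate $k$.**

| $\eta$ | $\kappa$ | $\ell$ | $\underline G$ |
|---|---|---|---|
| 0.02 | 0.0103 | 0.092 | 0.89 |
| 0.10 | 0.0558 | 0.501 | 3.71 |
| 0.20 | 0.1268 | 1.127 | 8.06 |

For a $2\%$ gain error, the hybrid gain of [1] can be kept unchanged. Adding $0.092|z|+0.0103z^2/\rho$ to it gives the guarantee from every initial state. With a quadratic coefficient of $0.0101$ or less and $\mu=0$, no choice of $k$, $\ell$ and bounded $G$ does so.

The escape results concern the unsaturated loop and large $M$, where the barrier demands very large inputs. We have not computed the level of $M$ at which escape begins, and we make no claim of failure at the initial states simulated in [1].

## V. Conclusions

For unsaturated inputs and drifts of at most linear growth in the velocity, the global guarantee of the second-order hybrid-gain controller does not survive arbitrarily small errors in the input gain. Its margin at large states decays like $m_*/M$. Within the augmented family (3), condition (8) is exactly what is needed to restore the guarantee, and the nominal decay rate is recovered even at equality. For the original law and velocity-independent errors, log-Hölder exponent $1/2$ is the threshold for finite escape. Explicit margins at moderate initial states, the effect of saturation, and systems of higher order remain open.

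## References

[1] A. Shivam, K. Kumari, and F. A. C. C. Fontes, "Robust hybrid-gain control with prescribed transient performance," arXiv:2602.14382, 2026.

[2] K. P. Tee, S. S. Ge, and E. H. Tay, "Barrier Lyapunov functions for the control of output-constrained nonlinear systems," *Automatica*, 45(4):918–927, 2009.

[3] C. P. Bechlioulis and G. A. Rovithakis, "A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems," *Automatica*, 50(4):1217–1226, 2014.

[4] T. Berger, A. Ilchmann, and E. P. Ryan, "Funnel control – a survey," arXiv:2310.03449, 2023.

[5] Y. Dong, Z. Guo, and T. Berger, "Prescribed-performance tracking under limited and degraded actuation," arXiv:2611.40837, 2026.

[6] J.-J. E. Slotine and W. Li, *Applied Nonlinear Control*, Prentice Hall, 1991.

[7] Z. Lyu, Y. Hong, L. Xie, and M. Krstic, "Safety margins of inverse optimal ISSf controllers," arXiv:2510.26397, 2025.

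[8] S. S. Mousavi, P. Mestres, and A. D. Ames, "Stability margins of CBF-QP safety filters: Analysis and synthesis," arXiv:2604.04234, 2026.

[9] C. V. Coffman and D. F. Ullrich, "On the continuation of solutions of a certain non-linear differential equation," *Monatshefte für Mathematik*, 71:385–392, 1967.

[10] M. Levi and J. You, "Oscillatory escape in a Duffing equation with a polynomial potential," *Journal of Differential Equations*, 140:415–426, 1997.

[11] "Hölder continuity determines the completeness of solution for Duffing equations with polynomial potentials," arXiv:2612.14204, 2026.

[12] A. Haraux, "A sharp stability criterion for single well Duffing and Duffing-like equations," arXiv:1906.01298, 2019.

[13] F. Colombini, E. De Giorgi, and S. Spagnolo, "Sur les équations hyperboliques avec des coefficients qui ne dépendent que du temps," *Annali della Scuola Normale Superiore di Pisa*, 6:511–559, 1979.
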